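\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}
\title[The joint limit law in the non-ergodic Vasicek model]
{A Short Proof of the Joint Limit Law for Least Squares Estimators in the
Non-Ergodic Gaussian Vasicek Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained derivation of the joint limit law of the least
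squares estimators in the non-ergodic Vasicek model, for the seven Gaussian
noises considered by Chen, Gao and Li. The estimation error is expressed through
the bridge of the noise, and its limit is found by self-similarity, in a single
computation for all seven noises. No stochastic integral, inner product formula
or earlier limit theorem for the estimators is used. For the two noises with
smooth paths the limit stated by Chen, Gao and Li is incorrect, because the
estimators are asymptotically dependent. We prove the correct limit.
\end{abstract}
\maketitle

\section{Introduction and main results}

Given a centered Gaussian process $G=(G_t)_{t\ge0}$, the non-ergodic Vasicek
model driven by $G$ is
\begin{equation}\label{model}
  \dif X_t=\theta(\mu+X_t)\,\dif t+\dif G_t,\qquad X_0=0,\qquad
  \theta>0,\ \mu\in\R .
\end{equation}
One observes $X$ on $[0,T]$ and wishes to estimate $\theta$, $\mu$ and
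$\alpha=\theta\mu$.

When $\mu=0$ is known, the least squares estimator of $\theta$ has a Cauchy limit
for a large class of noises \cite{EEO}. For unknown $\mu$, marginal limit laws
are given in \cite{Yu}, and Es-Sebaiy and Es.Sebaiy \cite{EE} obtain the joint
limit law under five conditions on $G$ and its Wiener integrals. Their method is
adapted to tempered fractional Brownian motion in \cite{MRD}; see also \cite{MRY}
for recent work on explosive drifts with Gaussian noise. Chen, Gao and Li
\cite{CGL} consider seven noises and find three different rates for the estimator
of $\theta$. They derive inner product formulas for the associated Hilbert spaces
by Lebesgue--Stieltjes integration, check the five conditions case by case, and
apply an extension of the theorem of \cite{EE} whose proof is omitted.

Our purpose is to replace this whole chain, including the part taken from
\cite{EE}, by a direct argument. We list the seven noises, numbered as in
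\cite{CGL}, through their covariances $R(s,t)=\E[G_sG_t]$.

\begin{example}\label{ex1}
For $H\in(0,\frac12)\cup(\frac12,1)$ and $\varepsilon=\sgn(1-2H)$
(see \cite{BB,LN}),
\[ R(s,t)=\tfrac{\varepsilon}{2}\big[s^{2H}+t^{2H}-(s+t)^{2H}\big]. \]
\end{example}

\begin{example}\label{ex2}
For $H',K\in(0,1)$ and $H=H'K$ (trifractional Brownian motion \cite{LN,Ma}),
\[ R(s,t)=s^{2H}+t^{2H}-(s^{2H'}+t^{2H'})^K . \]
\end{example}

\begin{example}\label{ex3}
For $H\in(0,\frac12]$ (see \cite{Ta}),
$R(s,t)=\frac12\big[(s+t)^{2H}-\max(s,t)^{2H}\big]$.
\end{example}

\begin{example}\label{ex4}
For $H\in(0,\frac12)$ (see \cite{DW}), $R(s,t)=\Gamma(1-2H)\min(s,t)^{2H}$.
The value $H=\frac12$ is also listed in \cite{CGL}, but $\Gamma(1-2H)$ is
undefined there.
\end{example}

\begin{example}\label{ex5}
For $H'\in(0,1)$, $K\in(0,2)$ and $H=H'K<1$ (generalized sub-fractional Brownian
motion \cite{EJ,Sg}),
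\[ R(s,t)=(s^{2H'}+t^{2H'})^K-\tfrac12\big[(s+t)^{2H}+\abs{t-s}^{2H}\big]. \]
\end{example}

\begin{example}\label{ex6}
For $H\in(0,1)$, $(a,b)\ne(0,0)$ and $\rho=ab/(a^2+b^2)$ (generalized fractional
Brownian motion \cite{Zi}),
\[ R(s,t)=(\tfrac12+\rho)(s^{2H}+t^{2H})-\rho(s+t)^{2H}-\tfrac12\abs{t-s}^{2H}. \]
\end{example}

\begin{example}\label{ex7}
For $H\in(0,\frac12]$ (see \cite{Ta}),
$R(s,t)=\frac12\big[\max(s,t)^{2H}-\abs{t-s}^{2H}\big]$.
\end{example}

Put $\bar X_T=\frac1T\int_0^TX_t\,\dif t$ and
$D_T=\int_0^T(X_t-\bar X_T)^2\,\dif t=\int_0^TX_t^2\,\dif t-T\bar X_T^2$.
In this notation the estimators of \cite{EE,CGL} read
\begin{equation}\label{lse}
  \hat\theta_T=\frac{\frac12X_T^2-X_T\bar X_T}{D_T},\qquad
  \hat\alpha_T=\frac{X_T}{T}-\hat\theta_T\bar X_T,\qquad
  \hat\mu_T=\frac{\hat\alpha_T}{\hat\theta_T}.
\end{equation}
The proof will show that the denominators are nonzero with probability tending to
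one. To each noise we attach three constants:
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
\text{Example}&\gamma&\kappa&\lambda_G^2\\ \hline
\text{\ref{ex1}}&1&H\abs{2H-1}\,2^{2H-2}&\abs{1-2^{2H-1}}\\
\text{\ref{ex2}}&1&2^KK(1-K)(H')^2&2-2^K\\
\text{\ref{ex3}}&\frac12&H&\frac12(2^{2H}-1)\\
\text{\ref{ex4}}&\frac12&2H\,\Gamma(1-2H)&\Gamma(1-2H)\\
\text{\ref{ex5}}&H&1&2^K-2^{2H-1}\\
\text{\ref{ex6}}&H&1&1+(2-2^{2H})\rho\\
\text{\ref{ex7}}&H&1\text{ if }H<\frac12,\quad \frac12\text{ if }H=\frac12&\frac12
\end{array}
\end{equation}
We also set
\begin{equation}\label{const}
  \beta=\gamma-H,\quad \delta=\mathbf 1_{\{\gamma=1\}},\quad
  \sigma_G^2=\frac{\kappa\,\Gamma(2\gamma+1)}{2\theta^{2\gamma}},\quad
  \sigma_\infty^2=\E\Big[\Big(\int_0^\infty e^{-\theta s}G_s\,\dif s\Big)^2\Big].
\end{equation}

\begin{theorem}\label{main}
Let $G$ be any of the processes in Examples~\ref{ex1}--\ref{ex7}. Then
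$\lambda_G^2$, $\sigma_G^2$ and $\sigma_\infty^2$ are positive and finite, and as
$T\to\infty$,
\begin{align*}
  \big(T^\beta e^{\theta T}(\hat\theta_T-\theta),\,T^{1-H}(\hat\mu_T-\mu)\big)
  &\xrightarrow{law}\Big(\frac{N_2}{N_3},\,\frac{N_1}{\theta}\Big),\\
  \big(T^\beta e^{\theta T}(\hat\theta_T-\theta),\,T^{1-H}(\hat\alpha_T-\alpha)\big)
  &\xrightarrow{law}\Big(\frac{N_2}{N_3},\,N_1\Big).
\end{align*}
Here $N_3\sim\mathcal N(\mu,\theta^2\sigma_\infty^2)$ is independent of the
centered Gaussian vector $(N_1,N_2)$, and
\begin{equation}\label{cov}
\begin{gathered}
  \E[N_1^2]=\lambda_G^2,\qquad
  \E[N_2^2]=4\theta^2\sigma_G^2+4\delta(1-2H)\lambda_G^2,\\
  \E[N_1N_2]=-2\delta(1-H)\lambda_G^2 .
\end{gathered}
\end{equation}
In particular, for Examples~\ref{ex3}--\ref{ex7} the three variables are
independent and $N_2\sim\mathcal N(0,4\theta^2\sigma_G^2)$.
\end{theorem}

\begin{remark}\label{compare}
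This is \cite[Theorem 1.8]{CGL}, with the same noises and the same rates. It
differs from the printed statement in three places, in each of which that
statement is false.
\begin{enumerate}
\item[(i)] For Examples~\ref{ex1}--\ref{ex2}, \cite{CGL} omits the terms with
$\delta$ in \eqref{cov}, so that the two coordinates of the limit are
independent. Remark~\ref{dependent} shows that they are not, for any choice of
the parameters.
\item[(ii)] For Example~\ref{ex3}, \cite{CGL} gives the value $\abs{1-2^{2H-1}}$
for $\lambda_G^2=R(1,1)$.
\item[(iii)] For Example~\ref{ex7} with $H=\frac12$, the process $\sqrt2\,G$ is a
standard Brownian motion. Hence $\sigma_G^2$ is $1/(4\theta)$ rather than
$1/(2\theta)$.
\end{enumerate}
\end{remark}

The proof of Theorem~\ref{main} uses only the following properties of the noise.

\begin{proposition}\label{noise}
Each process in Examples~\ref{ex1}--\ref{ex7} satisfies the following, with the
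constants $\gamma\in[H,1]$, $\kappa>0$ and $\lambda_G^2>0$ of \eqref{table}.
\begin{enumerate}
\item[$(H_1)$] $R(cs,ct)=c^{2H}R(s,t)$ for all $c>0$, and $R(1,1)=\lambda_G^2$.
\item[$(H_2)$] $v(h):=\E[(G_1-G_{1-h})^2]\sim\kappa h^{2\gamma}$ as $h\downarrow0$.
\item[$(H_3)$] $\phi(x):=R(1,x)$ is $C^1$ on $(1,\infty)$, and
$\phi'(x)=o(x^{H-1})$ as $x\to\infty$.
\end{enumerate}
\end{proposition}

Two observations make the proof short. First, subtracting the bridge of $G$ from
$X$ leaves a $C^1$ path with the same endpoints as $X$. This yields
$\hat\theta_T-\theta$ in one line and replaces the long expansion in
\cite[Lemma 3.1]{EE}. Second, the leading term is an exponential average of
increments of $G$, so its covariances converge by scaling and dominated
convergence. The three rates of \cite{CGL} are the values of $\gamma-H$.

Several ingredients are borrowed. Reducing an explosive least squares error to a
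ratio of two linear functionals of the noise goes back at least to Anderson
\cite{An}. The papers \cite{EEO,EE,MRD} do so and then compute Gaussian
covariances, as we do. The second identity of Lemma~\ref{bridge} and the integral
in \eqref{JJ} appear in \cite{EE}. Describing a self-similar Gaussian process by
an increment exponent and the decay of $\phi'$ follows Harnett and Nualart
\cite{HN}, who study a different problem with $\gamma\le H$.

Section~\ref{sec-prelim} solves \eqref{model}. Section~\ref{sec-noise} proves
Proposition~\ref{noise} and is the only place where the examples are treated
individually. Section~\ref{sec-main} proves Theorem~\ref{main}.

Throughout, $\norm{\cdot}$ is the norm of $L^2(\Omega)$, and $C$ stands for
constants that depend only on $\theta$, $\mu$ and $R$. The symbols $O_P$ and
$o_P$ denote orders in probability as $T\to\infty$.

\section{Preliminary}\label{sec-prelim}

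Assume $(H_1)$ and $(H_2)$. Then $\norm{G_t}=\lambda_Gt^H$, so
$v\le4\lambda_G^2$. Therefore $k(h):=h^{-2\gamma}v(h)$ is bounded on $(0,1]$, and
$k(0+)=\kappa$. By scaling, for $0\le s<t$,
\begin{equation}\label{incr}
  \norm{G_t-G_s}^2=t^{2H}v\Big(\frac{t-s}{t}\Big)
  =t^{-2\beta}(t-s)^{2\gamma}\,k\Big(\frac{t-s}{t}\Big)\le C(t-s)^{2H}.
\end{equation}
By Kolmogorov's criterion the Gaussian process $G$ has a continuous version,
which we use. Let $m(\dif u)=\theta e^{-\theta u}\dif u$ be the exponential law on
$(0,\infty)$, and define
\[
  Z=\mu+\int_0^\infty G_u\,m(\dif u),\qquad
  V_t=\int_0^\infty(G_t-G_{t+u})\,m(\dif u).
\]
By \eqref{incr} these integrals converge absolutely, almost surely and in $L^2$,
and $\norm{V_t}\le C$.

\begin{lemma}\label{solution}
Under $(H_1)$ and $(H_2)$, the solution of \eqref{model} satisfies
\begin{equation}\label{sol}
  \mu+X_t=Ze^{\theta t}+V_t .
\end{equation}
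Moreover $Z\sim\mathcal N(\mu,\theta^2\sigma_\infty^2)$ with
$0<\sigma_\infty^2<\infty$. In particular $Z\ne0$ almost surely.
\end{lemma}

\begin{proof}
The function $y=\mu+X-G$ solves $y'=\theta(y+G)$ with $y_0=\mu$. Hence
\[
  y_t=e^{\theta t}\Big(\mu+\int_0^tG_s\,m(\dif s)\Big)
     =Ze^{\theta t}-\int_0^\infty G_{t+u}\,m(\dif u),
\]
which is \eqref{sol}. It remains to see that $\sigma_\infty>0$. Let
$L(c)=\int_0^\infty e^{-cs}G_s\,\dif s$ for $c>0$. By $(H_1)$,
$\norm{L(c)}=(\theta/c)^{1+H}\sigma_\infty$. If $\sigma_\infty=0$, then
$\int_0^\infty e^{-cs}R(s,1)\,\dif s=\E[L(c)G_1]=0$ for all $c>0$. A continuous
function of polynomial growth is determined by its Laplace transform, so this
contradicts $R(1,1)>0$.
\end{proof}

\section{Proof of Proposition~\ref{noise}}\label{sec-noise}

\emph{Step 1: $(H_1)$.} Homogeneity and the value of $R(1,1)$ are read off from
the formulas. Positivity of $\lambda_G^2$ follows from $2H-1<H<K$ in
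Example~\ref{ex5}, and from $\abs{\rho}\le\frac12$ and $\abs{2-2^{2H}}<2$ in
Example~\ref{ex6}. It is evident in the other examples.

\emph{Step 2: $(H_2)$.} The expression $v(h)=R(1,1)-2R(1-h,1)+R(1-h,1-h)$ is
linear in $R$, and each $R$ is a linear combination of terms of three kinds.
\begin{itemize}
\item A symmetric term $S$ that is smooth near $(1,1)$ contributes
$\iint_{[1-h,1]^2}\partial_s\partial_tS=\partial_s\partial_tS(1,1)\,h^2+o(h^2)$.
\item Each of $\min(s,t)^{2H}$ and $-\max(s,t)^{2H}$ contributes
$1-(1-h)^{2H}\sim2Hh$.
\item The term $-\frac12\abs{t-s}^{2H}$ contributes $h^{2H}$.
\end{itemize}
Keeping the lowest power of $h$ gives $\gamma$ and $\kappa$ in \eqref{table}. In
Examples~\ref{ex1}--\ref{ex2} only the first kind occurs, and
$\kappa=\partial_s\partial_tR(1,1)$. Two kinds have the same order only in
Example~\ref{ex7} with $H=\frac12$, where $v(h)=h-\frac h2$.

\emph{Step 3: $(H_3)$.} For $x>1$ let $P_\pm=(x\pm1)^{2H}-x^{2H}$ and
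$Q=(x^{2H'}+1)^K-x^{2H}$. In the order of the examples, $\phi(x)$ equals
\[
  \frac{\varepsilon(1-P_+)}2,\quad 1-Q,\quad \frac{P_+}2,\quad \Gamma(1-2H),\quad
  Q-\frac{P_++P_-}2,\quad \frac{1-P_-}2+\rho(1-P_+),\quad -\frac{P_-}2 .
\]
Each of $P_\pm$ and $Q$ has the form $(x^p\pm1)^{2H/p}-x^{2H}$ with $p=1$ or
$p=2H'$. In both cases $p>H$, because $H<1$ and $K<2$. The derivative of this
function is
\[
  2Hx^{2H-1}\big[(1\pm x^{-p})^{2H/p-1}-1\big]=O(x^{2H-1-p})=o(x^{H-1}).
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{main}}\label{sec-main}

In this section $G$ is any centered Gaussian process that satisfies
$(H_1)$--$(H_3)$ with $H\in(0,1)$, $\gamma\in[H,1]$ and $\kappa,\lambda_G>0$. For
given $T$, let $G^\circ_t=G_t-\frac tTG_T$ be its bridge on $[0,T]$.

\begin{lemma}\label{bridge}
Whenever $D_T>0$,
\begin{align}
  (\hat\theta_T-\theta)D_T
   &=-\int_0^TG^\circ_t\Big(\theta(\mu+X_t)+\frac{G_T}{T}\Big)\dif t,
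   \label{id1}\\
  \hat\alpha_T-\alpha&=\frac{G_T}{T}-(\hat\theta_T-\theta)\bar X_T.\label{id2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{model}, the path $A=X-G^\circ$ is $C^1$, with $A_0=0$, $A_T=X_T$ and
$A'_t=\theta(\mu+X_t)+G_T/T$. Since $A'-\theta(X-\bar X_T)$ is constant and
$X-\bar X_T$ has integral zero, we have
$\int_0^T(X_t-\bar X_T)A'_t\,\dif t=\theta D_T$. Therefore
\[
  \hat\theta_TD_T=\tfrac12A_T^2-\bar X_TA_T
  =\int_0^T(A_t-\bar X_T)A'_t\,\dif t
  =\theta D_T-\int_0^TG^\circ_tA'_t\,\dif t .
\]
This is \eqref{id1}. For \eqref{id2}, insert
$X_T/T=\alpha+\theta\bar X_T+G_T/T$ into \eqref{lse}.
\end{proof}

In view of \eqref{sol}, the leading terms of these identities involve the
Gaussian variables
\[
  W_T=\frac{G_T}{T^H},\qquad
  \xi_T=-T^\beta\int_0^TG^\circ_{T-u}\,m(\dif u)
       =T^\beta\int_0^T\Big(G_T-G_{T-u}-\frac uTG_T\Big)m(\dif u).
\]

\begin{proposition}\label{gauss}
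As $T\to\infty$, $(W_T,\,2\theta\xi_T,\,Z)\xrightarrow{law}(N_1,N_2,N_3)$.
\end{proposition}

\begin{proof}
The vector is Gaussian with mean $(0,0,\mu)$, and $W_T$ and $Z$ have the laws of
$N_1$ and $N_3$. It suffices to find the limits of the remaining entries of the
covariance matrix. Let $I_T(u)=T^\beta(G_T-G_{T-u})$ for $0\le u\le T$ and
$I_T(u)=0$ for $u>T$, and put $J_T=\int_0^\infty I_T(u)\,m(\dif u)$. Then
\begin{equation}\label{xi}
  \theta\xi_T=\theta J_T-T^{\gamma-1}W_T\int_0^T\theta u\,m(\dif u)
  =\theta J_T-(\delta+o(1))W_T .
\end{equation}
By \eqref{incr}, $\norm{I_T(u)}\le Cu^\gamma$ for all $T$ and $u$. Also
$\norm{W_T}=\lambda_G$ and $\norm{G_s}=\lambda_Gs^H$. By the Cauchy--Schwarz
inequality and dominated convergence, each pointwise limit below may therefore be
integrated against $m$ in all its variables.

(i) For fixed $u,w\ge0$, \eqref{incr} gives
$\norm{I_T(u)-I_T(w)}^2\to\kappa\abs{u-w}^{2\gamma}$. As $I_T(0)=0$, polarization
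yields
\begin{equation}\label{JJ}
  \E[J_T^2]\to\frac\kappa2\iint\big(u^{2\gamma}+w^{2\gamma}-\abs{u-w}^{2\gamma}\big)
  m(\dif u)\,m(\dif w)=\frac\kappa2\int u^{2\gamma}m(\dif u)=\sigma_G^2 .
\end{equation}
Here we used that the distance between two independent variables of law $m$ again
has law $m$.

(ii) For fixed $u$ and $T>u$, polarization and \eqref{incr} give
\[
  \E[I_T(u)W_T]
  =\frac{T^\gamma}2\Big[\lambda_G^2-\lambda_G^2\Big(1-\frac uT\Big)^{2H}
    +v\Big(\frac uT\Big)\Big]
  =H\lambda_G^2\,u\,T^{\gamma-1}+o(1).
\]
Hence $\E[\theta J_TW_T]\to\delta H\lambda_G^2$.

(iii) Integrating $(H_3)$ gives $\phi(x)=o(x^H)$. For fixed $s,u>0$, by $(H_1)$,
$(H_3)$ and the mean value theorem,
\begin{align*}
  \E[W_TG_s]&=T^{-H}s^{2H}\phi\Big(\frac Ts\Big)\to0,\\
  \E[I_T(u)G_s]&=T^\beta s^{2H}\Big[\phi\Big(\frac Ts\Big)
     -\phi\Big(\frac{T-u}s\Big)\Big]=o(T^{\gamma-1})\to0 .
\end{align*}
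Hence the covariances of $W_T$ and $J_T$ with $Z$ tend to zero.

By \eqref{xi} and (iii), the covariance of $\xi_T$ with $Z$ tends to zero. By
\eqref{xi}, (i) and (ii),
\[
  \E[(\theta\xi_T)^2]\to\theta^2\sigma_G^2-2\delta H\lambda_G^2+\delta\lambda_G^2,
  \qquad \E[\theta\xi_TW_T]\to\delta(H-1)\lambda_G^2,
\]
in agreement with \eqref{cov}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
The constants are positive and finite by Proposition~\ref{noise} and
Lemma~\ref{solution}. From \eqref{sol}, the bound $\norm{V_t}\le C$ and Markov's
inequality,
\begin{equation}\label{moments}
  \bar X_T=O_P(e^{\theta T}/T),\qquad
  \int_0^T(\mu+X_t)^2\,\dif t=\frac{Z^2}{2\theta}e^{2\theta T}+O_P(e^{\theta T}).
\end{equation}
Since $D_T=\int_0^T(\mu+X_t)^2\,\dif t-T(\mu+\bar X_T)^2$, it follows that
$e^{-2\theta T}D_T\to Z^2/(2\theta)>0$ in probability. Inserting \eqref{sol} into
\eqref{id1} gives
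\[
  (\hat\theta_T-\theta)D_T=T^{-\beta}e^{\theta T}Z\xi_T
  -\int_0^TG^\circ_t\Big(\theta V_t+\frac{G_T}T\Big)\dif t .
\]
For $T\ge1$ the last integral has $L^1$ norm at most $CT^{1+H}$, by the
Cauchy--Schwarz inequality. As $\xi_T=O_P(1)$ by Proposition~\ref{gauss}, we
obtain
\begin{equation}\label{e1}
  T^\beta e^{\theta T}(\hat\theta_T-\theta)
  =\frac{Z\xi_T+o_P(1)}{e^{-2\theta T}D_T}=\frac{2\theta\xi_T}{Z}+o_P(1).
\end{equation}
In particular $\hat\theta_T-\theta=O_P(e^{-\theta T})$. So \eqref{id2} and
\eqref{moments} give
\begin{equation}\label{e2}
  T^{1-H}(\hat\alpha_T-\alpha)=W_T+O_P(T^{-H}),
\end{equation}
and then
\begin{equation}\label{e3}
  T^{1-H}(\hat\mu_T-\mu)
  =T^{1-H}\,\frac{\hat\alpha_T-\alpha-\mu(\hat\theta_T-\theta)}{\hat\theta_T}
  =\frac{W_T}{\theta}+o_P(1).
\end{equation}
Because $N_3\ne0$ almost surely, the theorem follows from \eqref{e1}--\eqref{e3}
and Proposition~\ref{gauss} by the continuous mapping theorem and Slutsky's lemma.
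\end{proof}

\begin{remark}\label{dependent}
We justify Remark~\ref{compare}(i). Let $\delta=1$ and $N'=N_2+2(1-H)N_1$. By
\eqref{cov}, the pair $(N',N_3)$ is independent of $N_1$. For every $M>0$, as
$x\to\infty$,
\[
  P\big(\abs{N_2/N_3}\le M\mid N_1>x\big)
  \le P\big(\abs{N'}+M\abs{N_3}>2(1-H)x\big)\to0 .
\]
If $N_2/N_3$ and $N_1$ were independent, the left side would equal
$P(\abs{N_2/N_3}\le M)$, which is positive for large $M$. So they are dependent.

The error in \cite{CGL} lies in its Theorem~2.1, the unproved extension of
\cite{EE} to $\beta>0$. The remainder in \cite[Lemma 3.1]{EE} contains the term
$-G_T\bar X_T$. After multiplication by $T^\beta e^{-\theta T}$ this term has
order $T^{\gamma-1}$, so it survives when $\gamma=1$. The covariance in part (ii)
of the proof of Proposition~\ref{gauss} survives as well. The theorem of
\cite{EE}, where $\beta=0$, is not affected. Asymptotic dependence of the two
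estimators also occurs for tempered fractional noise \cite[Remark 2.2]{MRD},
whose variance is bounded.
\end{remark}

\begin{remark}
The Ornstein--Uhlenbeck statement \cite[Remark 1.9]{CGL} holds for all seven
noises, with $\sigma_G$ as in \eqref{const}. Indeed, let $\mu=0$ and
$\tilde\theta_T=X_T^2/(2\int_0^TX_t^2\,\dif t)$. Integrating $AA'$ for the $C^1$
path $A_t=X_t+G_T-G_t$, and using \eqref{sol}, we get
\[
  (\tilde\theta_T-\theta)\int_0^TX_t^2\,\dif t
  =\frac{G_T^2}2+\theta\int_0^T(G_T-G_t)X_t\,\dif t
  =T^{-\beta}e^{\theta T}ZJ_T+O_P(T^{1+H}).
\]
By \eqref{moments},
$T^\beta e^{\theta T}(\tilde\theta_T-\theta)=2\theta J_T/Z+o_P(1)$. By parts (i)
and (iii) of the proof of Proposition~\ref{gauss}, this converges in law to
$2\sigma_G/\sigma_\infty$ times a standard Cauchy variable.
\end{remark}

\end{document}
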